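\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title{Exact sampling and the linear Bernoulli factory\\ in the quantum query model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summable bound $\Pr(\tau\ge n)\le d(n)$ on the regeneration time of a Markov chain can be combined with a Bernoulli factory to give exact stationary draws, but the expected running time is infinite. We determine how far this can be improved when the simulator may be queried in quantum superposition, with all other operations treated as free and exact. For $a\ge2$ and $\omega\le1/2$, the best worst-case expected cost of an exact ${\rm Bernoulli}(ap)$ variate, given $ap\le1-\omega$, has order $\sqrt a\,\log(1/\omega)$. The classical optimum has order $a/\omega$. For black-box chains on a countable space and nonincreasing $d$, exact sampling in finite expected time is possible if and only if $\sum_n\sqrt{d(n)}<\infty$. Classically it is impossible whenever $d$ is positive. For geometric bounds, such as those supplied by drift and minorization, we find the order of the best worst-case mean. One sampler then has finite moments of every order below two, and no exact sampler has finite variance on the whole class.
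\end{abstract}

\section{Introduction}

Consider a Markov chain that we can simulate, and suppose we need a draw whose law is exactly its stationary distribution $\pi$. Under a minorization condition the path breaks into i.i.d.\ tours, and $\pi$ is a mixture over positions within a tour. Asmussen et al.\ (1992) and Blanchet and Meng (2005) showed that the mixture can be sampled by rejection once a summable bound $\Pr(\tau\ge n)\le d(n)$ on the tour length is known. The accept step calls for a linear Bernoulli factory, which turns ${\rm Bernoulli}(p)$ inputs into a ${\rm Bernoulli}(ap)$ output for known $a>1$ and unknown $p$. Flegal and Herbei (2012) gave the first implementation. They obtained a bound $M\beta^{-n}$ from a drift condition and designed a faster factory for the range $ap\le1-\omega$.

Their sampler spends most of its time on rare proposals. Position $n$ is proposed with probability of order $\beta^{-n}$, and the factory then needs at least a constant times $\beta^{2n}$ inputs. Hence the cost $N$ has $\Pr(N>t)$ at least of order $t^{-1/2}$. The authors suggested that sharper tail bounds or a different factory might help.

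Huber (2016) has since reduced the expected cost of the factory to $9.5a/\omega$ and proved this order optimal. The sampler still has infinite mean, because drawing from the selected mixture component already does (Blanchet and Meng, 2005). Finite means are available for uniformly ergodic chains (Lee et al., 2014). Dominated coupling from the past covers geometrically ergodic chains (Kendall, 2004), but it uses couplings that a forward simulator does not provide. In fact, a short argument (Remark~\ref{rem:classical}) shows that no classical method has finite mean on all chains obeying a given positive tail bound.

Both expensive steps amount to waiting for a rare event, which a quantum computer can do faster. We therefore ask for the limits of the two steps when the simulator can be evaluated in superposition. The output is still an ordinary random variable with exactly the required law. We count queries to the simulator, and regard everything else as free and exact.

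Our first result concerns the factory. For $a\ge2$ and $\omega\le1/2$, its optimal worst-case expected cost has order
\[
\sqrt a\,\log(1/\omega).
\]
The square root is the usual quantum gain, but the dependence on $\omega$ improves exponentially. Our factory does not need to know $\omega$, and it stays exact up to and including $ap=1$.

Our second result concerns all chains on a countable space that obey a given nonincreasing bound $d$. For $1\le\alpha<2$, there is an exact sampler with $\E(N^\alpha)<\infty$ throughout this class if and only if
\[
\sum_n d(n)^{1-\alpha/2}<\infty .
\]
In particular, the information used by Flegal and Herbei is enough for a finite mean. For $d(n)=\min\{1,M\beta^{-n}\}$ with $1<\beta\le2$ and $M\ge\beta$, the best worst-case mean has order $\log(eM/\log\beta)/\log\beta$. The tail $t^{-1/2}$ then improves to $t^{-2}$, and no exact sampler achieves a larger exponent on this class.

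The closest earlier quantum work is that of Dale et al.\ (2015). They simulate $2p$ on $[0,1/2]$ from copies of a quantum coin, and our series \eqref{eq:series} extends the one they use. Flipping the terms of such a series one coin at a time still costs order $1/\omega$. Linear amplification by polynomials (Gily\'en et al., 2019) is approximate, and its cost also grows like $1/\omega$. Quantum algorithms for Markov chains, such as those of Szegedy (2004) and Claudon et al.\ (2025), allow an error. We know of no earlier optimal bounds for either exact problem in this model. The standard tools we borrow are credited where they appear.

Section~\ref{sec:model} describes the model and the inequality behind the lower bounds. Section~\ref{sec:factory} treats the Bernoulli factory, and Section~\ref{sec:exact} the exact sampling algorithm. Section~\ref{sec:geo} specializes to geometric bounds, and Section~\ref{sec:dis} discusses limitations. The proofs are in the appendices. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

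\section{Exact sampling from a simulator}\label{sec:model}

\subsection{The mixture representation}

Label the states by positive integers, let $0$ signal a regeneration, and write $\N_0=\{0,1,\dots\}$. A \emph{simulator} is a measurable map $F:\N_0\times[0,1)\to\N_0$ with $F(0,u)\ne0$ for all $u$. Given i.i.d.\ uniform seeds $U_1,U_2,\dots$, put
\[
X_0=0,\qquad X_t=F(X_{t-1},U_t),\qquad \tau=\min\{t\ge1:X_{t+1}=0\}.
\]
A chain with minorization $P(x,\cdot)\ge s(x)Q(\cdot)$ takes this form: $F(0,U)$ has law $Q$, while $F(x,U)$ equals $0$ with probability $s(x)$ and otherwise follows the residual kernel. Let $Q_n$ be the law of $X_n$ given $\tau\ge n$. When $\E(\tau)<\infty$, the stationary distribution is
\begin{equation}\label{eq:mix}
\pi=\sum_{n\ge1}\frac{\Pr(\tau\ge n)}{\E(\tau)}\,Q_n
\end{equation}
(Asmussen et al., 1992; Hobert and Robert, 2004).

Fix a nonincreasing sequence $1=d(1)\ge d(2)\ge\dots\ge0$. Let $\cF(d)$ be the class of simulators with $\E(\tau)<\infty$ and $\Pr(\tau\ge n)\le d(n)$ for all $n$. An \emph{exact sampler for $\cF(d)$} may depend on $d$. For every $F\in\cF(d)$ it must halt almost surely with an output of law \eqref{eq:mix}.

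\subsection{Quantum queries}

A classical query evaluates $F$ at one point. A quantum query applies the unitary operator $O_F$ on $L^2(\N_0\times[0,1)\times\N_0)$ induced by
\[
(x,u,y)\mapsto(x,u,y\oplus F(x,u)),
\]
where $\oplus$ is bitwise addition. The algorithm may have any further workspace, and may control the query on it. Between queries it performs arbitrary quantum operations that do not depend on $F$, including a measurement that decides whether to halt. Its cost $N$ is the number of queries made before it halts, so $N$ is an ordinary random variable.

The constant function in $L^2[0,1)$ plays the role of a fresh uniform seed. Since $O_F$ is its own inverse, one query can append the next state to a stored path and another can erase it. For the Bernoulli factory, $F$ is replaced by a measurable function $W:[0,1)\to\{0,1\}$ with unknown mean $p$.

\subsection{A perturbation bound}

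We need a version of the hybrid argument of Bennett et al.\ (1997) that allows a random running time. Run an algorithm with query operator $O$. Let $N$ be its cost and $P(A)$ the probability that it halts with output in $A$. Say that a random unitary $O'$ is \emph{within $\eta$ of $O$} if $\E\|(O'-O)\psi\|^2\le\eta^2\|\psi\|^2$ for every fixed $\psi$. Write $P'(A)$ for the corresponding probability under $O'$, averaged over $O'$.

\begin{lemma}\label{lem:hybrid}
{\rm(i)} If $O'$ is within $\eta$ of $O$, then for every integer $T\ge0$,
\[
\sqrt{P'(A)}\le\sqrt{P(A)+\Pr(N>T)}+\eta\sum_{t=1}^T\sqrt{\Pr(N\ge t)}.
\]
{\rm(ii)} Let $1\le\alpha<2$. For $j=1,\dots,J$, let $O_j$ be within $\eta_j=2^{-j}\eta_0$ of $O$, with output probabilities $P_j$. Then, with $C_\alpha$ depending only on $\alpha$,
\[
\sum_{j=1}^J\eta_j^{-\alpha}\{P_j(A)-2P(A)\}\le C_\alpha\,\E\big[\min\{N,1/\eta_J\}^\alpha\big].
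\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hybrid}.
\end{proof}

Only the cost under $O$ appears on the right. Part (ii) says that the costs of responding to perturbations at different scales add up.

\section{Bernoulli factory}\label{sec:factory}

\subsection{Modified input coin}

Let $a>1$ and $ap\le1$. Let $k\ge5$ be the smallest odd integer with $a\sin^2(\pi/2k)\le1$, so that $k\le5\sqrt a$. Multiplying $W$ by an independent coin of known bias $a\sin^2(\pi/2k)$ gives an event of probability
\[
\sin^2\theta=ap\,\sin^2(\pi/2k),\qquad 0\le\theta\le\pi/2k .
\]

We use amplitude amplification (Brassard et al., 2002). Changing the sign on the event and then reflecting about the constant function takes at most two queries. It rotates the plane spanned by the indicators of the event and its complement through the angle $2\theta$. After $j$ rotations of the constant function, the event has probability $\sin^2((2j+1)\theta)$. A measurement finds the state orthogonal to the constant function with probability $\sin^2(2j\theta)$. Thus, for every integer $\ell\ge0$,
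\begin{equation}\label{eq:grover}
\text{a coin of bias $\sin^2(\ell\theta)$ costs at most $\ell$ queries.}
\end{equation}

Our new input coin has bias $r=\sin^2(k\theta)$. The classical identity $\cos(2\nu\phi)={}_2F_1(\nu,-\nu;\frac12;\sin^2\phi)$, valid for $0\le\phi\le\pi/2$, gives with $\nu=1/k$ and $\phi=k\theta$
\begin{equation}\label{eq:series}
ap=r\sum_{n\ge0}b_nr^n,\qquad
b_0=\frac1{k^2\sin^2(\pi/2k)},\qquad
\frac{b_n}{b_{n-1}}=\frac{n^2-k^{-2}}{(n+\frac12)(n+1)}.
\end{equation}
The $b_n$ are positive, and setting $r=1$ shows that they sum to one.

High powers of $r$ are expensive when $r$ is near one. To shorten them, put $x=\pi/2-k\theta$, so that $r=\cos^2x$, and let $S+n\sim{\rm Binomial}(2n,1/2)$. Then $r^n=\E\cos(2Sx)$, and hence
\begin{equation}\label{eq:ff}
\frac{1+r^n}2=\E\cos^2(Sx),\qquad \E|S|\le\sqrt n .
\end{equation}
This is the identity behind quantum fast-forwarding (Apers and Sarlette, 2019). The number $\cos^2(Sx)$ is $\sin^2(Sk\theta)$ for odd $S$ and $1-\sin^2(Sk\theta)$ for even $S$. By \eqref{eq:grover}, a coin with this bias costs at most $k|S|$ queries.

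The unwanted constant in \eqref{eq:ff} can be charged to $b_0$. Put $\sigma=\sum_{n\ge3}b_n$; we check in Appendix~\ref{app:factory} that $\sigma\le b_0$. All coins below are fresh.

\noindent\hrulefill
\begin{algorithm}\label{alg:factory}\mbox{}
\begin{enumerate}
\item Flip an $r$-coin. If it shows $0$, output $0$.
\item Draw $n$, giving the values $0,1,2$ probabilities $b_0-\sigma,\,b_1,\,b_2$, and each value $n\ge3$ probability $2b_n$.
\item If $n\le2$, output the product of $n$ $r$-coins (the empty product is $1$).
\item Otherwise flip up to $\lceil\sqrt n\,\rceil$ $r$-coins, stopping at the first $0$.
\begin{enumerate}
\item If a $0$ appeared, output $1$ with probability $1/2$. With the remaining probability output the product of $n$ $r$-coins, stopping at the first $0$.
\item If no $0$ appeared, draw $S$ as in \eqref{eq:ff} and output a $\cos^2(Sx)$-coin.
\end{enumerate}
\end{enumerate}
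\end{algorithm}
\noindent\hrulefill

\begin{theorem}\label{th:factory}
{\rm(i)} For $a>1$ and $0\le p\le1/a$, Algorithm~\ref{alg:factory} halts almost surely and outputs a ${\rm Bernoulli}(ap)$ variate. If $ap<1$, then
\[
\E(N)\le C\sqrt a\,\log\frac e{1-ap}.
\]
{\rm(ii)} Let $a\ge2$ and $0<\omega\le1/2$. Suppose a quantum algorithm outputs a ${\rm Bernoulli}(ap)$ variate for every $W$ with $ap\le1-\omega$. Then the supremum of $\E(N)$ over these $W$ is at least $c\sqrt a\,\log(1/\omega)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:factory}.
\end{proof}

\begin{remark}
Steps 4(a) and 4(b) have the same output law. The preliminary flips only choose the cheaper of the two, which is why no value of $\omega$ is needed. No classical factory for $ap$ exists on all of $[0,1/a]$ (Keane and O'Brien, 1994).
\end{remark}

\section{Exact sampling algorithm}\label{sec:exact}

We could apply Algorithm~\ref{alg:factory} to the event $\{\tau\ge n\}$, but each test of that event costs order $n$ queries. This extra factor is too large for a sharp result. We instead exploit the fact that most tours end early.

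\subsection{Drawing a long tour}

The next lemma is a form of variable-time search (Ambainis, 2010). Its proof uses the electrical network walk of Belovs (2013) on a family of weighted paths; see also Montanaro (2018) and Jeffery (2022). For us the important property is (a), which holds however badly the parameters are chosen.

\begin{lemma}\label{lem:walk}
Let the seed $\xi$ consist of $U_1,\dots,U_n$ and an independent discrete variable $I$ of known law. Let $A_1\supseteq\dots\supseteq A_n$ be events, with $A_1$ the whole seed space and $\Pr(A_n)>0$. Suppose membership in $A_t$ is a known function of $(I,X_1,\dots,X_t)$. Given positive numbers $w_1,\dots,w_n,\rho,H$, put $R=\sum_{t=1}^n1/w_t$. There is a trial using at most $C(n+\sqrt{RH/\rho})$ queries with the following properties.
\begin{enumerate}
\item[\rm(a)] Conditionally on success, it returns a draw from the law of $(I,X_1,\dots,X_n)$ given $A_n$.
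\item[\rm(b)] If $1/16\le\rho/\Pr(A_n)\le16$ and $\sum_tw_t\Pr(A_t)\le H$, it succeeds with probability at least $1/33$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:walk}.
\end{proof}

The success probability depends on $F$ in an unknown way. We cancel it by including in $A_n$ a dummy outcome of known probability. The odds of a real outcome against the dummy are then exactly proportional to the probability we need.

\subsection{Rejection sampler}

Suppose $\sum_n\sqrt{d(n)}<\infty$, and define
\begin{equation}\label{eq:L}
L=\min\Big\{l\ge1:\sum_{n>l}\sqrt{d(n)}\le\tfrac13\Big\},\qquad \mu=\E(\tau\wedge L).
\end{equation}
The algorithm knows $L$ but not $\mu$. Note that $\sum_{n>L}d(n)\le1/9$. We use Lemma~\ref{lem:walk} in two procedures.

\medskip\noindent\textsc{Head}. Simulate independent copies of $\tau\wedge L$ until their sum reaches $L$, and let $Z$ be the number used. Run a trial with $n=L$, with $I$ uniform on $\{0,\dots,L\}$, and with
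\[
A_t=\{\tau\ge t\wedge I\},\qquad w_t=1,\qquad\rho=1/Z,\qquad H=48L\rho .
\]
Repeat both steps until a trial succeeds. The value $I=0$ is the dummy.

\medskip\noindent\textsc{Tail}$(n)$, for $n>L$ with $d(n)>0$. Let $I\in\{0,1\}$ have $\Pr(I=0)=3d(n)/\{1+3d(n)\}$. Run trials with
\[
A_t=\{I=0\}\cup\{\tau\ge t\},\qquad w_t=d(t)^{-1/2},\qquad\rho=d(n),\qquad H=8L
\]
until one succeeds. By property (a), the returned $I$ is a coin of bias
\begin{equation}\label{eq:v}
v_n=\frac{\Pr(\tau\ge n)}{\Pr(\tau\ge n)+3d(n)}\le\frac14,
\end{equation}
and $X_n\sim Q_n$ given $I=1$.

\medskip
The last ingredient is a classical result of Nacu and Peres (2005). There is a factory for $2v$ on $0\le v\le1/4$ that needs more than $t$ inputs with probability at most $Ce^{-ct}$, uniformly in $v$.

\noindent\hrulefill
\begin{algorithm}\label{alg:exact}\mbox{}
\begin{enumerate}
\item Run \textsc{Head}. If $I\ge1$, output $X_I$.
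\item Select $n>L$ with probability $6d(n)$. With the remaining probability go to Step 1.
\item Run \textsc{Tail}$(n)$. If $I=0$, go to Step 1. Otherwise store $X_n$.
\item Draw $j\ge0$ with probability $2^{-j-1}$. Using further runs of \textsc{Tail}$(n)$ as input coins, generate $j$ independent ${\rm Bernoulli}(2v_n)$ variates. If all equal $1$, output the stored state. Otherwise go to Step 1.
\end{enumerate}
\end{algorithm}
\noindent\hrulefill

\medskip
The lower bound applies to individual simulators. Call $F\in\cF(d)$ \emph{padded} if $\Pr(\tau\ge n)\le d(n)/2$ for $n\ge2$, and there are distinct states $y_1,y_2,\dots$ of stationary mass zero with $F(y_i,\cdot)=y_{i-1}$, where $y_0=0$. After its states are relabeled, any chain obeying the halved bound has a padded simulator. One example is a chain with $\tau\equiv1$.

\begin{theorem}\label{th:exact}
Let $d$ be nonincreasing with $d(1)=1$, and let $1\le\alpha<2$.

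{\rm(i)} If $\sum_n\sqrt{d(n)}<\infty$, then Algorithm~\ref{alg:exact} is an exact sampler for $\cF(d)$. For every $F\in\cF(d)$,
\[
\E(N)\le CL,\qquad \E(N^\alpha)\le CL^\alpha\Big(1+\sum_{n>L}d(n)^{1-\alpha/2}\Big).
\]

{\rm(ii)} If $\sum_nd(n)^{1-\alpha/2}=\infty$, then every quantum exact sampler for $\cF(d)$ has $\E(N^\alpha)=\infty$ on every padded simulator.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Since $\sqrt{d(n)}\le d(n)^{1-\alpha/2}$, the two parts give the criterion stated in the introduction.

The example behind (ii) is a rare long tour. Take a padded $F$, an integer $n\ge1$, and $0<q\le\min\{d(n)/2,1/n\}$. View $[0,1)$ as a circle and choose a uniformly placed arc of length $q$. Let $F'$ agree with $F$, except that $F'(0,u)=y_n$ for $u$ in the arc. This increases $\Pr(\tau\ge t)$ by at most $q$ for $t\le n$, and does not increase it for $t>n$. Hence $F'\in\cF(d)$. For $Y=\{y_1,y_2,\dots\}$, the two stationary distributions satisfy
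\begin{equation}\label{eq:trap}
\pi(Y)=0,\qquad \pi'(Y)\ge\frac{qn}{\E(\tau)+qn}\ge\frac{qn}{2\E(\tau)},
\end{equation}
where $\E(\tau)$ refers to $F$. Each input is altered with probability at most $q$, so $O_{F'}$ is within $2\sqrt q$ of $O_F$.

\begin{remark}\label{rem:classical}
The same example disposes of classical samplers, by an argument in the spirit of Asmussen et al.\ (1992). Runs on $F$ and $F'$ with the same randomness agree unless a query falls in the arc, which has probability at most $q\,\E(N)$. So \eqref{eq:trap} gives $\E(N)\ge n/\{2\E(\tau)\}$ whenever $d(n)>0$. If $d$ is positive, the mean is infinite on every padded simulator.
\end{remark}

\section{Geometric tail bounds}\label{sec:geo}

A geometric drift condition and an associated one-step minorization give computable $M$ and $\beta>1$ with $\Pr(\tau\ge n)\le M\beta^{-n}$ (Roberts and Tweedie, 1999; Hobert and Robert, 2004). These two constants are the input to the sampler of Flegal and Herbei (2012).

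\begin{theorem}\label{th:geo}
Let $1<\beta\le2$, $M\ge\beta$ and $d(n)=\min\{1,M\beta^{-n}\}$. Put
\[
\Lambda=\frac1{\log\beta}\,\log\frac{eM}{\log\beta}.
\]
\begin{enumerate}
\item[\rm(i)] For every $F\in\cF(d)$, Algorithm~\ref{alg:exact} has $\E(N)\le C\Lambda$ and $\Pr(N>t)\le C_{M,\beta}\,t^{-2}$ for $t>0$, where $C_{M,\beta}$ depends only on $M$ and $\beta$.
\item[\rm(ii)] Every quantum exact sampler for $\cF(d)$ has $\sup_{F\in\cF(d)}\E(N)\ge c\Lambda$.
\item[\rm(iii)] Every quantum exact sampler for $\cF(d)$ has $\E(N^2)=\infty$ on every padded simulator.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

\begin{remark}
Revealing the drift function and the minorization does not make a finite variance possible in general. Fix $\lambda\in(0,1)$ and take states $x_0,y_1,y_2,\dots$, with moves $y_i\to y_{i-1}$ and $y_1\to x_0$. Let $Q$ be the point mass at $x_0$. At $x_0$, seeds below $1/2$ cause a regeneration and the others leave the chain at $x_0$. Perturb this simulator by sending a random arc of $[1/2,1)$, of length $q=\lambda^n/2$, from $x_0$ to $y_n$.

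All these chains have small set $\{x_0\}$ with minorization constant $1/2$. They all satisfy $PV\le\lambda V+\frac32\one_{\{x_0\}}$ for $V(x_0)=1$ and $V(y_i)=\lambda^{-i}$. The perturbed query is within $2\sqrt{2q}$ of the original, and $\pi'(Y)=qn/(1+qn)$. The proof of (iii) therefore applies to any sampler that is exact on these chains.
\end{remark}

\section{Discussion}\label{sec:dis}

The method of Flegal and Herbei can be improved in both of the places where it is slow, and our bounds say by how much. The factory can be brought down to $\sqrt a\,\log(1/\omega)$ queries. Under a geometric bound, the sampler can be given a finite mean if quantum queries are allowed, but not with classical ones. Even quantum queries do not give it a finite variance on the whole class.

These are statements about query counts. They assume noiseless operations, including rotations through prescribed real angles, and our constants are large. We make no claim of a practical speedup. Countability was assumed to keep the definition of a query simple. Algorithm~\ref{alg:exact} only appends and erases states along a path determined by its seeds, so its analysis holds on a general state space if each such operation counts as one query. The hard examples are not reversible, and they leave open what can be done for a particular Metropolis--Hastings or Gibbs sampler.

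Three gaps remain. We have not found the best constant in Theorem~\ref{th:factory}. For bounds that are not geometric, we know when the optimal mean is finite but not its order in general. Finally, the proof of Theorem~\ref{th:geo}(iii) also excludes tails that are $o(1/(t^2\log t))$, which leaves a logarithmic factor between the lower and upper tail bounds.

\appendix

\section{Proof of Lemma~\ref{lem:hybrid}}\label{app:hybrid}

By enlarging the workspace, we may represent the operations between queries by isometries. Each maps the running state into the direct sum of a running space and a new halted space. Halted components are not changed afterwards. Let $\psi_t$ be the unnormalized running vector that enters query $t$ under $O$, so that $\|\psi_t\|^2=\Pr(N\ge t)$.

Let $\Psi$ and $\Psi'$ be the full vectors under $O$ and $O'$ after $T$ queries and the following isometry. Consider the intermediate runs that use $O$ for the first $t$ queries and $O'$ for the rest. Runs $t-1$ and $t$ end at distance $\|(O'-O)\psi_t\|$. By Minkowski's inequality,
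\[
\big(\E\|\Psi'-\Psi\|^2\big)^{1/2}\le\eta\sum_{t=1}^T\sqrt{\Pr(N\ge t)}.
\]
Projecting onto the components that are still running or have halted with output in $A$ proves (i).

For (ii), put $\kappa=1+\alpha/2$, so $\alpha<\kappa<2$, and take $T=\lfloor1/\eta\rfloor$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{t\le T}\sqrt{\Pr(N\ge t)}\Big)^2
\le\sum_{t\le T}t^{1-\kappa}\sum_{t\le T}t^{\kappa-1}\Pr(N\ge t)
\le\frac{T^{2-\kappa}}{2-\kappa}\,\E[(N\wedge T)^\kappa].
\]
Also $\Pr(N>T)=\Pr(\eta N>1)$. Squaring (i) therefore gives
\[
P'(A)-2P(A)\le C_\alpha\,\E[\min\{1,\eta N\}^\kappa].
\]
Apply this with $\eta=\eta_j$. The right side is unchanged if $N$ is replaced by $\bar N=\min\{N,1/\eta_J\}$. When $\bar N>0$, the numbers $z_j=\eta_j\bar N$ form a geometric sequence of ratio $1/2$, so
\[
\sum_j\eta_j^{-\alpha}\min\{1,\eta_j\bar N\}^\kappa
=\bar N^\alpha\sum_j\min\{z_j^{-\alpha},z_j^{\kappa-\alpha}\}\le C_\alpha\bar N^\alpha .
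\]
The sum vanishes when $\bar N=0$. Taking expectations proves (ii).\qed

\section{Proof of Theorem~\ref{th:factory}}\label{app:factory}

\subsection{Upper bound}

Since $k\ge5$, \eqref{eq:series} gives $b_0\ge4/\pi^2$, $b_1\ge0.32\,b_0$ and $b_2\ge0.168\,b_0$. Thus $2b_0+b_1+b_2\ge2.488\cdot4/\pi^2>1$, which says that $\sigma<b_0$. So Step 2 specifies a probability distribution.

Once $n$ is drawn, the number of remaining operations is bounded, so the algorithm halts. Both branches of Step 4 output $1$ with probability $(1+r^n)/2$. The overall probability of a $1$ is
\[
r\Big\{b_0-\sigma+b_1r+b_2r^2+\sum_{n\ge3}b_n(1+r^n)\Big\}=ap .
\]

Now let $ap<1$, and put $g=1-r$ and $m=\lceil\sqrt n\,\rceil$. Measure cost in units of $k$ queries. Given $n\ge3$, the preliminary flips in Step 4 have expected cost at most $\sum_{i=0}^{m-1}r^i$. Branch (a) contributes at most $(1-r^m)/g$, which is the same sum. Branch (b) contributes at most $mr^m$, which is no larger. The total is at most $3\min\{2\sqrt n,1/g\}$.

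Because $n(n+1)\le(n+\frac12)^2$, we have $b_n/b_{n-1}\le\{n/(n+1)\}^{3/2}$, and so $b_n\le(n+1)^{-3/2}$. Splitting the following sum at $n=g^{-2}$ gives
\[
\E(N)\le k\Big(3+6\sum_{n\ge3}n^{-3/2}\min\{2\sqrt n,1/g\}\Big)\le Ck\log(e/g).
\]
Finally, let $\phi=k\theta$. Concavity gives $\sqrt{ap}=\sin(\phi/k)/\sin(\pi/2k)\ge2\phi/\pi$ and $\cos\phi\ge1-2\phi/\pi$. Hence
\[
\sqrt g=\cos\phi\ge1-\sqrt{ap}\ge(1-ap)/2 .
\]
Together with $k\le5\sqrt a$, this proves (i).

\subsection{Lower bound}

Let $N^*$ be the supremum in (ii). Divide $[0,1)$ into $m$ equal cells, and give $W$ independent ${\rm Bernoulli}(p)$ values on the cells. If $ap<1-\omega$, then the mean of $W$ lies in the permitted range with probability tending to one as $m\to\infty$. For this random $W$, the probabilities of outputs $1$ and $0$ therefore tend to $ap$ and $1-ap$. Also $\limsup_m\E(N\wedge T)\le N^*$ for each fixed $T$.

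We represent the random function by extra qubits, as in Zhandry (2019). Write $p=\sin^2\vartheta$, and let $D_\vartheta$ be the plane rotation through $\vartheta$. Give each cell a qubit in the state $D_\vartheta(1,0)^\top$. A query at $u$ adds the qubit of the cell containing $u$ to the answer register. These qubits are used only as controls, so the output and the cost have the same laws as for the random $W$.

Change basis by $D_\vartheta^{-1}$ on all $m$ qubits. The initial state is now free of $\vartheta$. The query becomes an operator $O_\vartheta$ that applies $D_\vartheta$, the addition and $D_\vartheta^{-1}$ to the one relevant qubit. Consequently
\[
\|O_\vartheta-O_{\vartheta'}\|\le2|\vartheta-\vartheta'|.
\]

Suppose $\omega\le1/16$. Take the base value $p=(1-2\omega)/a$ and the alternatives $p_j=(1-2^{-j})/a$ for $1\le j\le J=\lfloor\log_2(1/(8\omega))\rfloor$. On $[1/(2a),1/a]$ we have $p(1-p)\ge1/(4a)$, so $d\vartheta/dp\le\sqrt a$. Alternative $j$ is thus within $\eta_j=2^{1-j}/\sqrt a$ of the base. Apply Lemma~\ref{lem:hybrid}(ii) with $\alpha=1$ and $A=\{0\}$, and let $m\to\infty$. We obtain
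\[
CN^*\ge\sum_{j=1}^J\frac{2^{-j}-4\omega}{\eta_j}\ge\frac{J\sqrt a}4\ge c\sqrt a\,\log(1/\omega).
\]
For $1/16<\omega\le1/2$, use the base $p=0$, the single alternative $p=1/(4a)$ and $A=\{1\}$. The alternative is within $2/\sqrt a$, so $N^*\ge c\sqrt a$. This suffices in that range.\qed

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

\subsection{The trial}

Put $w_0=\rho/R$ and $p_*=\Pr(A_n)$. We work in the Hilbert space
\[
\mathbb Ce_0\oplus\bigoplus_{t=1}^nL^2(A_t)\,e_t ,
\]
where $e_t$ marks the level and the $L^2$ spaces use the law of $\xi$. A component at level $t$ is stored together with the record $X_1,\dots,X_t$ computed from $\xi$. At level $0$ the seed register holds the constant function and the record is empty. Define
\[
s_0=\sqrt{w_0}\,e_0+\sqrt{w_1}\,\one e_1,\qquad
s_t=\sqrt{w_t}\,\one_{A_t}e_t+\sqrt{w_{t+1}}\,\one_{A_{t+1}}e_{t+1}\quad(1\le t<n).
\]
Let $\mathcal S_0=\mathbb Cs_0$ and $\mathcal S_t=\{fs_t:f\in L^2(A_t)\}$ for $1\le t<n$. Subspaces whose indices have the same parity are orthogonal. Let $\Pi_0$ and $\Pi_1$ project onto the sums of the even and the odd ones, and set
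\[
G=(\mathrm{Id}-2\Pi_1)(\mathrm{Id}-2\Pi_0).
\]

Each reflection takes a bounded number of queries. For all $1\le t<n$ of the given parity at once, one controlled query appends $X_{t+1}$ to the components at level $t$. Levels $t$ and $t+1$ now carry the same record, and that record determines membership in $A_{t+1}$. The reflection is a known $2\times2$ matrix on $A_{t+1}$ and a sign change on $A_t\setminus A_{t+1}$. A second query erases $X_{t+1}$ at level $t$. For $\mathcal S_0$, we erase $X_1$ at level $1$, reflect in the known vector $s_0$, and restore $X_1$.

Let $K=\lceil17\sqrt{1+RH/\rho}\,\rceil$. The trial draws $j$ uniformly from $\{0,\dots,K-1\}$ and prepares $G^je_0$. It then computes $X_1,\dots,X_n$ from the seed in fresh registers, and measures these and $I$. It succeeds if $A_n$ occurred. The query count is as claimed.

Both reflections preserve the set of vectors whose component at each positive level is constant on $A_n$. This set contains $e_0$. So the final density of the seed is constant on $A_n$, which proves (a).

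\subsection{Success probability}

Put $z=\rho/p_*=w_0R/p_*$ and
\[
\varphi=\frac1{1+z}\Big\{e_0+\frac{\sqrt{w_0}}{p_*}\sum_{t=1}^n\frac{(-1)^t}{\sqrt{w_t}}\,\one_{A_n}e_t\Big\}.
\]
This vector is orthogonal to every $\mathcal S_t$, so $G\varphi=\varphi$. Let $\Pi_*$ project onto $\bigoplus_{t\ge1}L^2(A_n)e_t$. Under the hypotheses of (b),
\[
\|\Pi_*\varphi\|=\frac{\sqrt z}{1+z}\ge\frac4{17}.
\]

Let $h_t=1-\one_{A_n}R^{-1}\sum_{i=1}^t1/w_i$. Then $0\le h_t\le1$, $h_0=1$, and $h_n=0$ on $A_n$. Comparing the components at each level verifies that
\begin{equation}\label{eq:potential}
e_0-\varphi=\frac z{(1+z)\sqrt{w_0}}\sum_{t=0}^{n-1}(-1)^th_ts_t .
\end{equation}
Let $\chi$ be the part of the right side that comes from even $t$. Its terms are orthogonal, so
\[
\|\chi\|^2\le\frac{w_0+\sum_{t=1}^nw_t\Pr(A_t)}{w_0}\le1+\frac{RH}\rho .
\]

The rest is the argument behind the effective spectral gap lemma of Lee et al.\ (2011). Both $e_0$ and $\varphi$ are annihilated by $\Pi_1$. Applying $\mathrm{Id}-\Pi_1$ to \eqref{eq:potential}, and using $\Pi_0\chi=\chi$, gives
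\[
e_0-\varphi=(\mathrm{Id}-\Pi_1)\chi=\tfrac12(\mathrm{Id}-G)\chi .
\]
The sum over $j$ telescopes, so $K^{-1}\sum_{j<K}G^je_0$ is within $\|\chi\|/K\le1/17$ of $\varphi$. By convexity, the success probability is at least
\[
\frac1K\sum_{j<K}\|\Pi_*G^je_0\|^2\ge\Big\|\Pi_*\frac1K\sum_{j<K}G^je_0\Big\|^2\ge\Big(\frac3{17}\Big)^2>\frac1{33}.
\]
This proves (b).\qed

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

\subsection{Upper bound}

We first check \textsc{Head}. Here $p_*=\Pr(A_L)=(1+\mu)/(1+L)$, which lies in $[\mu/L,2\mu/L]$. Since $A_t\subseteq\{\tau\ge t\}\cup A_L$,
\[
\sum_{t=1}^L\Pr(A_t)\le\mu+Lp_*\le3Lp_* .
\]
The truncated tours that define $Z$ have total length below $2L$. They cost at most $4L$ queries, and Wald's identity gives $\mu\,\E(Z)\le2L$. Thus $\Pr(Z>8L/\mu)\le1/4$. Markov's inequality for the sum of the first $\lfloor L/(4\mu)\rfloor$ truncated tours gives $\Pr(Z\le L/(4\mu))\le1/4$.

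With probability at least $1/2$, then, $1/16\le\rho/p_*\le4$, and both hypotheses of Lemma~\ref{lem:walk}(b) hold. Each repetition therefore succeeds with probability at least $1/66$. It costs at most $CL$ queries, because $RH/\rho=48L^2$. By property (a), the law returned does not depend on $Z$.

Next consider \textsc{Tail}$(n)$. We have
\[
p_*=\frac{3d(n)+\Pr(\tau\ge n)}{1+3d(n)}\in[d(n),4d(n)],\qquad \Pr(A_t)\le4d(t).
\]
Also $n\sqrt{d(n)}\le R=\sum_{t\le n}\sqrt{d(t)}\le2L$, so $\sum_tw_t\Pr(A_t)\le4R\le H$. Each trial succeeds with probability at least $1/33$ and costs at most $CL/\sqrt{d(n)}$ queries.

Call each pass that starts at Step 1 a round. By \eqref{eq:v}, Steps 3 and 4 accept with probability
\[
v_n\sum_{j\ge0}2^{-j-1}(2v_n)^j=\frac{v_n}{2(1-v_n)}=\frac{\Pr(\tau\ge n)}{6d(n)}.
\]
The accepted state has law $Q_n$, since Step 4 uses independent runs. Step 2 is reached with probability $1/(1+\mu)$. So a round outputs a state in a set $B$ with probability
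\[
\frac1{1+\mu}\Big\{\sum_{n\le L}\Pr(\tau\ge n)Q_n(B)+\sum_{n>L}\Pr(\tau\ge n)Q_n(B)\Big\}
=\frac{\E(\tau)}{1+\mu}\,\pi(B).
\]
The rounds are i.i.d., and $\E(\tau)/(1+\mu)\ge1/2$. The algorithm is therefore exact, and it reaches round $i$ with probability at most $2^{1-i}$.

Let $D$ be the number of trials in Steps 3 and 4. The number of runs of \textsc{Tail}$(n)$ is at most one plus a geometric sum of variables with uniformly exponential tails. Each run uses a geometric number of trials, independent of the value it returns. Hence $\Pr(D>t\mid n)\le Ce^{-ct}$. The cost $N_1$ of one round consequently satisfies
\begin{equation}\label{eq:round}
\Pr(N_1>t)\le Ce^{-ct/L}+C\sum_{n>L}d(n)\exp\{-ct\sqrt{d(n)}/L\}.
\end{equation}
Integration gives $\E(N_1^\alpha)\le CL^\alpha\{1+\sum_{n>L}d(n)^{1-\alpha/2}\}$. Whether a round is reached is independent of its cost, so Minkowski's inequality yields
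\[
\|N\|_\alpha\le\sum_{i\ge1}2^{(1-i)/\alpha}\|N_1\|_\alpha\le C\|N_1\|_\alpha .
\]
This proves the moment bound. For $\alpha=1$ it reduces to $\E(N)\le CL$, by \eqref{eq:L}.

\subsection{Lower bound}

Suppose $\E(N^\alpha)<\infty$ on a padded simulator. For $j\ge1$ put
\[
q_j=4^{-j}/2,\qquad m_j=\#\{n:d(n)\ge4^{-j}\}\in[1,\infty],\qquad n_j=\min\{m_j,4^j\}.
\]
Then $q_j\le\min\{d(n_j)/2,1/n_j\}$, so \eqref{eq:trap} applies to the pair $(n_j,q_j)$. The perturbed query is within $\eta_j=\sqrt2\,2^{-j}$ of the original. Apply Lemma~\ref{lem:hybrid}(ii) with $A=Y$ and let $J\to\infty$. This gives
\[
\sum_{j\ge1}2^{(\alpha-2)j}n_j\le C_\alpha\,\E(\tau)\,\E(N^\alpha)<\infty .
\]
In particular $n_j<4^j$ for all large $j$, so $n_j=m_j$ for these $j$. Since $m_j$ is nondecreasing, every $m_j$ is finite. Grouping the positive $d(n)$ by the intervals $[4^{-j},4^{1-j}]$, we conclude that
\[
\sum_nd(n)^{1-\alpha/2}\le\sum_{j\ge1}2^{(\alpha-2)(j-1)}m_j<\infty .
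\]
This proves (ii).\qed

\section{Proof of Theorem~\ref{th:geo}}\label{app:geo}

Write $\gamma=\log\beta$, so that $0<\gamma<1$.

\subsection{Upper bounds}

We have $\sum_{n>l}\sqrt{d(n)}\le2\gamma^{-1}\sqrt M\,e^{-\gamma l/2}$. Hence $L\le\lceil2\gamma^{-1}\log(6\sqrt M/\gamma)\rceil\le C\Lambda$, and Theorem~\ref{th:exact} bounds the mean.

For $n>L$, the numbers $z_n=t\sqrt{d(n)}/L$ form a geometric sequence of ratio $\beta^{-1/2}$. So $\sum_nz_n^2e^{-cz_n}$ is bounded in terms of $\beta$ alone, and \eqref{eq:round} gives $\Pr(N_1>t)\le C_{M,\beta}t^{-2}$. If $N>t$, then some round $i$ is reached and costs more than $t/(2i^2)$. Therefore
\[
\Pr(N>t)\le\sum_{i\ge1}2^{1-i}\Pr\{N_1>t/(2i^2)\}\le C_{M,\beta}\,t^{-2},
\]
after enlarging the constant.

\subsection{Lower bound on the mean}

There is an integer $n\ge c\Lambda$ with $d(n)\ge1/n$. If $\log(M/\gamma)\ge2$, take $n=\lfloor\gamma^{-1}\log(M/\gamma)\rfloor$; then $n\ge\max\{1/\gamma,\Lambda/3\}$ and $d(n)\ge\gamma$. Otherwise $\Lambda\le3e^2$, and we take $n=1$.

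We use the fact that a path with unknown labels must be followed one step at a time (compare Ozhigov, 1997). Let $B_1,\dots,B_n$ be independent and uniform on $\{1,\dots,m\}$. Let $z_i$ be a state encoding the pair $(i,B_i)$, and let $x_0$ be a state that encodes no pair. Put $F(0,u)=z_1$ for $u<1/n$ and $F(0,u)=x_0$ otherwise. Put $F(z_i,\cdot)=z_{i+1}$ for $i<n$, and $F(x,\cdot)=0$ at every other state. Then $F\in\cF(d)$ and $\pi(z_i)\ge1/(2n)$. With $T=\lfloor n/2\rfloor$, an exact sampler outputs a state in $\{z_i:i>T\}$ with probability at least $1/4$.

Let $F_t$ agree with $F$, except that $F_t(z_i,\cdot)=0$ for $i\ge t$. It depends only on $B_1,\dots,B_t$. Consider a reference run that answers query $t$ with $F_t$. The vector $\psi_t$ entering this query depends only on $B_1,\dots,B_{t-1}$. Given these labels, $F$ and $F_t$ differ at any fixed input with probability at most $1/m$. Thus
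\[
\E\|(O_F-O_{F_t})\psi_t\|^2\le4/m .
\]
As in Appendix~\ref{app:hybrid}, the true and reference vectors after $T$ queries are at root mean square distance at most $2T/\sqrt m$.

The reference vector depends only on $B_1,\dots,B_T$, so it gives probability at most $1/m$ to an output in $\{z_i:i>T\}$. The true run therefore produces such an output within $T$ queries with probability at most $(2T+1)^2/m$. Averaged over the labels,
\[
\Pr(N>T)\ge\frac14-\frac{(2T+1)^2}m .
\]
Letting $m\to\infty$ gives $\sup_F\E(N)\ge(T+1)/4\ge n/8$.

\subsection{Infinite variance}

Suppose $\E(N^2)<\infty$ on a padded simulator. For each integer $t_0\ge1$, the Cauchy--Schwarz inequality gives
\[
\sum_{t\le T}\sqrt{\Pr(N\ge t)}\le t_0+\Big(\log T\sum_{t>t_0}t\Pr(N\ge t)\Big)^{1/2}.
\]
The last sum tends to zero as $t_0\to\infty$, so the left side is $o(\sqrt{\log T})$ as $T\to\infty$.

For large $n$, take $q=d(n)/2$ in \eqref{eq:trap} and $T=\lceil q^{-1/2}\rceil$. Then $\log T=O(n)$ and $\Pr(N>T)=O(q)$. Lemma~\ref{lem:hybrid}(i), with $A=Y$ and $\eta=2\sqrt q$, gives
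\[
\sqrt{\frac{qn}{2\E(\tau)}}\le O(\sqrt q)+\sqrt q\;o(\sqrt n).
\]
This is false for large $n$.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Ambainis, A. (2010). Quantum search with variable times. \emph{Theory of Computing Systems}, 47:786--807.
\item Apers, S. and Sarlette, A. (2019). Quantum fast-forwarding: Markov chains and graph property testing. \emph{Quantum Information and Computation}, 19:181--213.
\item Asmussen, S., Glynn, P.~W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. \emph{ACM Transactions on Modeling and Computer Simulation}, 2:130--157.
\item Belovs, A. (2013). Quantum walks and electric networks. arXiv:1302.3143.
\item Bennett, C.~H., Bernstein, E., Brassard, G. and Vazirani, U. (1997). Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26:1510--1523.
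\item Blanchet, J. and Meng, X.-L. (2005). Exact sampling, regeneration and minorization conditions. Technical report.
\item Brassard, G., H{\o}yer, P., Mosca, M. and Tapp, A. (2002). Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74.
\item Claudon, B., Piquemal, J.-P. and Monmarch\'e, P. (2025). Quantum speedup for nonreversible Markov chains. \emph{Nature Communications}, 16.
\item Dale, H., Jennings, D. and Rudolph, T. (2015). Provable quantum advantage in randomness processing. \emph{Nature Communications}, 6:8203.
\item Flegal, J.~M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. \emph{Electronic Journal of Statistics}, 6:10--37.
\item Gily\'en, A., Su, Y., Low, G.~H. and Wiebe, N. (2019). Quantum singular value transformation and beyond. In \emph{Proceedings of STOC 2019}.
\item Hobert, J.~P. and Robert, C.~P. (2004). A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling. \emph{Annals of Applied Probability}, 14:1295--1305.
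\item Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25:577--591.
\item Jeffery, S. (2022). Quantum subroutine composition. arXiv:2209.14146.
\item Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219.
\item Kendall, W.~S. (2004). Geometric ergodicity and perfect simulation. \emph{Electronic Communications in Probability}, 9:140--151.
\item Lee, A., Doucet, A. and {\L}atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.
\item Lee, T., Mittal, R., Reichardt, B.~W., \v{S}palek, R. and Szegedy, M. (2011). Quantum query complexity of state conversion. In \emph{Proceedings of FOCS 2011}.
\item Montanaro, A. (2018). Quantum-walk speedup of backtracking algorithms. \emph{Theory of Computing}, 14(15):1--24.
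\item Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15:93--115.
\item Ozhigov, Y. (1997). Quantum computer can not speed up iterated applications of a black box. arXiv:quant-ph/9712051.
\item Roberts, G.~O. and Tweedie, R.~L. (1999). Bounds on regeneration times and convergence rates for Markov chains. \emph{Stochastic Processes and their Applications}, 80:211--229.
\item Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. In \emph{Proceedings of FOCS 2004}.
\item Zhandry, M. (2019). How to record quantum queries, and applications to quantum indifferentiability. In \emph{Proceedings of CRYPTO 2019}.
\end{list}

\end{document}
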